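\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Rev}{\mathsf{Rev}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tp}{\operatorname{tp}}

\title{Lower bounds for assortment optimization\\ under the perception-adjusted Luce model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{bst} proved that, under the perception-adjusted Luce model (PALM), an optimal assortment can be found by choosing one revenue threshold in each of the $k$ perception levels. We study how far this search can be shortened. We construct products for which every threshold assortment that meets the first level is the unique optimum for some utility of the outside option. We prove that the problem is W[1]-hard in $k$, and NP-hard with one product per level and two distinct revenues. Our main result concerns the number $T$ of values that the common denominator of the choice probabilities takes on threshold assortments. Dynamic programming solves the problem in time $T^2$, up to a factor polynomial in the input length. When $k$ is part of the input, we prove that the exponent $2$ is optimal unless, for some $\varepsilon>0$, satisfiability of polynomial-size formulas and branching programs in $N$ variables can be decided in time $O(2^{(1-\varepsilon)N})$. The proof realizes a class of quadratic programs in the Hessian of the PALM revenue. These obstacles are specific to exact optimization: the problem has a fully polynomial-time approximation scheme, and one common threshold guarantees a tight fraction $1-(1-1/k)^k$ of the optimum.
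\end{abstract}

\section{Introduction}
A firm facing the assortment problem must decide which of its $n$ products to offer so that expected revenue is as large as possible. Under the multinomial logit model (MNL), the answer is to offer everything above a revenue threshold \citep{tvr}. This one fact describes the optimum and also gives a fast algorithm. In richer choice models, a good description of the optimum need not come with a fast algorithm.

The perception-adjusted Luce model (PALM) of \citet{est} extends the MNL by letting the consumer inspect products in $k$ ordered levels. It can express choice overload and violations of regularity. \citet{fbv} showed for $k=2$ that one threshold per level suffices, and conjectured the same for every $k$. \citet{bst} recently proved the conjecture. Their theorem leaves up to $(1+n/k)^k$ candidates, so enumeration takes polynomial time for fixed $k$. It does not say what happens when $k$ grows, and we know of no earlier hardness result for the problem.

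In this paper we examine two ways of improving on enumeration. The first is to discard candidates by means of a stronger structure theorem. We show that a list of candidates which is valid for every utility of the outside option may have to contain all threshold assortments that meet the first level. This example needs no complexity assumption. The same construction shows that the problem is W[1]-hard in $k$. A variant shows NP-hardness with two distinct revenues, whereas the case of one revenue is polynomial.

The second way is to merge candidates with the same total utility, as one does for knapsack problems. If the candidates have $T$ distinct totals, a multiple-choice knapsack problem needs one table with $T$ states per stage. Under the PALM the total also appears in the denominator at every level, so the natural dynamic program first guesses it and then fills a table for each guess. Our main theorem states that the resulting $T^2$ cannot be replaced by $T^{2-\gamma}$ for any $\gamma>0$, unless exhaustive search for satisfying assignments of formulas and branching programs can be beaten by an exponential factor. Here $k$ is part of the input and polynomial factors are ignored. We complement the lower bounds with a fully polynomial-time approximation scheme (FPTAS) and the exact worst-case guarantee of a single threshold.

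\subsection{Related literature}
We discuss work on assortments first, and then the sources of our lower-bound techniques.

\paragraph{Related results: assortment optimization}
The closest papers are \citet{fbv} and \citet{bst}. We use the theorem of the latter, and Lemma~\ref{lem:hessian} extends their curvature identity to mixed derivatives. The MNL with sequential offerings is NP-hard \citep{lmt}, but there the firm assigns products to stages and each stage has its own denominator. Reductions from number problems are common in this area; see, for example, \citet{rstt}. Our FPTAS follows the method of guessing denominators and rounding, as in \citet{dgz}. The guarantees of \citet{bj} for a single threshold assume regularity and so do not cover the PALM.

\paragraph{Related results: lower bounds for exact algorithms}
\citet{abhs} encode satisfiability in \textsc{Subset Sum} by using one sum to force many copies of a variable to agree. We borrow this idea, with convex weights in place of their average-free sets. By itself it encodes about $\log_2T$ variables, and we need $2\log_2T$. For the other half we adapt the recursive constructions for parametric shortest paths of \citet{car} and \citet{ms}; see also \citet{gr}. In those constructions a narrow network responds to many digits of a real parameter. Our version must use only the interactions that the PALM provides, and its optimal value must be the same for all admissible parameters. The clique encoding in Section~\ref{sec:levels} is of a standard kind \citep{df,alw}.

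Recent preprints report that the exponential time hypothesis is false (see \citealp{mit}), and that so is the $k$-SUM hypothesis for odd $k$ \citep{avw,cimy}. We assume neither of these, nor the strong exponential time hypothesis. Our main reduction starts from branching programs, which \citet{ahvw} proposed as a safer basis for lower bounds. To our knowledge, no exponential improvement over exhaustive search is known even for formulas of arbitrary polynomial size.

\subsection{Paper outline and proof strategy}
Section~\ref{sec:model} fixes notation and proves the upper bounds. In Section~\ref{sec:levels}, products of tiny utility and very high revenue turn the objective into a concave quadratic function of the total utility, up to a small error. Section~\ref{sec:quadratic} needs finer control. We first show that the Hessian of the revenue can reproduce any quadratic objective in which each decision interacts with the sum of the earlier decisions and with the sum of all decisions. We then store half of a truth assignment in the running sum and the other half in the final sum. Both halves use the same range of numbers, which accounts for the exponent $2$. Section~\ref{sec:conclusion} lists open questions.

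\section{Assortment Optimization with Many Perception Levels}\label{sec:model}
This section recalls the model and gives the algorithms against which our lower bounds are measured.

\subsection{The model and its threshold structure}
There are $n$ products in nonempty levels $X_1,\dots,X_k$. Product $g$ has utility $u_g>0$ and revenue $r_g\ge0$, and the outside option has utility $z\ge0$. All data are rational and written in binary, and $L$ denotes the input length.

\begin{definition}[PALM]
For an assortment $S$, put $x_i=\sum_{g\in S\cap X_i}u_g$ and $D=z+\sum_ix_i$. A product $g\in S\cap X_i$ is bought with probability $(u_g/D)\prod_{h<i}(1-x_h/D)$. We write $\Rev(S)$ for the expected revenue, with $\Rev(\emptyset)=0$, and $\OPT$ for its maximum.
\end{definition}

A \emph{threshold assortment}, also called revenue-ordered by level, is a set of the form $\bigcup_i\{g\in X_i:r_g\ge\tau_i\}$. Let $U_i=\sum_{g\in X_i}u_g$. For $x\in[0,U_i]$, let $A_i(x)$ be the largest value of $\sum_{g\in X_i}r_g\tilde u_g$ subject to $0\le\tilde u_g\le u_g$ and $\sum_g\tilde u_g=x$. We call it the \emph{numerator} of level $i$. It is concave and piecewise linear. Let $\cB_i$ be the set of its breakpoints, including $0$ and $U_i$. Define
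\[
 G(x,D)=\sum_{i=1}^k\frac{A_i(x_i)}{D}\prod_{h<i}\Bigl(1-\frac{x_h}{D}\Bigr),\qquad
 D(x)=z+\sum_ix_i,\qquad \Rev(x)=G(x,D(x)),
\]
with $\Rev(0)=0$. Threshold assortments correspond to the vectors $x\in\prod_i\cB_i$, and their revenue is $\Rev(x)$.

\begin{theorem}[{\citealp[Theorem 3.1 and Proposition 2.5]{bst}}]\label{thm:bst}
For all $k\ge1$ and $z\ge0$, the maximum of $\Rev(x)$ over $\prod_i[0,U_i]$ equals $\OPT$ and is attained in $\prod_i\cB_i$.
\end{theorem}

The \emph{number of denominators} of an instance is the size of a sumset,
\[
 T=|\cB_1+\dots+\cB_k|.
\]
It never exceeds the number of threshold assortments, and it is at most $1+\sum_gu_g$ when the utilities are integers.

\subsection{Exact and approximate algorithms}

\begin{proposition}[Dynamic programming]\label{prop:dp}
An optimal assortment can be found in time $T^2L^{O(1)}$.
\end{proposition}

\begin{proof}
For fixed $D$ we have $G(x,D)=V_1$, where
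\begin{equation}\label{eq:rec}
 V_{k+1}=0,\qquad V_i=\frac{A_i(x_i)}{D}+\Bigl(1-\frac{x_i}{D}\Bigr)V_{i+1}.
\end{equation}
If $x_i\le D$, then $V_i$ is nondecreasing in $V_{i+1}$. Working backwards, it is therefore enough to keep the largest $V_i$ for each value of $x_i+\dots+x_k\le D-z$. Since $0\in\cB_h$ for all $h$, there are at most $T$ such values. This maximizes $G(x,D)$ over $x\in\prod_i\cB_i$ with $D(x)=D$, using $O(nT)$ table updates. Repeat for each positive denominator and apply Theorem~\ref{thm:bst}.
\end{proof}

Let $R$ be the optimal revenue when all products are placed in one level, that is, under the MNL. Clearly $\OPT\le R$.

\begin{proposition}[One common threshold]\label{prop:one}
The assortment $\{g:r_g\ge R\}$ earns at least $(1-(1-1/k)^k)R$. For every $k$ there is an instance in which no assortment $\{g:r_g\ge\tau\}$ earns more than $(1-(1-1/k)^k)\OPT$.
\end{proposition}

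\begin{proof}
The set $S=\{g:r_g\ge R\}$ is optimal under the MNL, so $\sum_{g\in S}u_g(r_g-R)=Rz$. For this set put $q_i=x_i/D$, $q_0=z/D$ and $c_i=\prod_{h<i}(1-q_h)$. Splitting $r_g$ into $R$ and $r_g-R\ge0$ gives
\[
 \Rev(S)\ge R(1-c_{k+1})+c_kRq_0=R\bigl(1-c_k(q_1+\dots+q_{k-1})\bigr).
\]
The subtracted term is a product of $k$ nonnegative numbers with sum $k-1$, so it is at most $(1-1/k)^k$. For the example, take $z=0$ and one product with $u_g=r_g=1$ in each level. One product alone earns $1$. A common threshold offers nothing or everything, and everything earns $1-(1-1/k)^k$.
\end{proof}

\begin{proposition}[Approximation scheme]\label{prop:fptas}
The assortment problem has an FPTAS, with $k$ part of the input.
\end{proposition}

\begin{proof}
Let $D\ge D(x)>0$ and $c_i=\prod_{h<i}(1-x_h/D)$. Both $c_i$ and $D\,\partial c_i/\partial D$ lie in $[0,1]$, so $|\partial G/\partial D|\le\sum_iA_i(x_i)/D^2$. Integrating, for $x\in\prod_i\cB_i$ we get
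\begin{equation}\label{eq:lip}
 |G(x,D)-\Rev(x)|\le R\,(1-D(x)/D).
\end{equation}
Let $0<\varepsilon<1/8$, assume $\OPT>0$, and let $x^*$ be an optimal threshold vector. If $g$ is its product of largest utility, then $z+u_g\le D(x^*)\le n(z+u_g)$. Hence one of $O(n\varepsilon^{-1}\log 2n)$ numbers of the form $D=(z+u_g)(1-\varepsilon)^{-j}$ satisfies $(1-2\varepsilon)D\le D(x^*)\le(1-\varepsilon)D$.

For each of these numbers $D$, round every $x_i$ up to a multiple $\hat x_i$ of $\varepsilon D/k$. Maximize $G(x,D)$ subject to $(1-2\varepsilon)D\le z+\sum_i\hat x_i\le D$, using \eqref{eq:rec} with $\hat x_i+\dots+\hat x_k$ as the state. There are $O(k/\varepsilon)$ states per level. For the right $D$ the vector $x^*$ is feasible, and every feasible $x$ has $(1-3\varepsilon)D\le D(x)\le D$. By \eqref{eq:lip}, the best assortment found loses at most $5\varepsilon R$. Proposition~\ref{prop:one} gives $(1-1/e)R\le\OPT$, so the loss is at most $8\varepsilon\,\OPT$.
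\end{proof}

\section{Hardness of Choosing the Thresholds}\label{sec:levels}
Our first theorem limits what can be gained by pruning the list of threshold assortments.

\begin{theorem}[Choosing the thresholds]\label{thm:levels}\leavevmode
\begin{enumerate}
\item[(i)] For all $n_1,\dots,n_k\ge1$ there are products with $|X_i|=n_i$ such that $n_1\prod_{i\ge2}(n_i+1)$ threshold assortments meet $X_1$, and each of them is the unique optimal assortment for some $z>0$.
\item[(ii)] The assortment problem is W[1]-hard with parameter $k$. Moreover, if instances with at most $k$ levels can be solved in time $O(L^c)$, where $c\ge1$, then \textsc{Subset Sum} on $N$ numbers can be solved in time $2^{cN/k}$ times a polynomial in its input length.
\item[(iii)] The problem is NP-hard when every level has one product and there are two distinct revenues. It is solvable in polynomial time when all revenues are equal.
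\end{enumerate}
\end{theorem}

By (i), the shortest list that contains an optimum for every $z$ has $\Theta(n^k)$ members in the worst case, for fixed $k$. With one product per level it can have $2^{n-1}$ members, against at most $n$ under the MNL. By (ii), a running time $f(k)L^{O(1)}$ with $f$ computable would imply $\mathrm{FPT}=\mathrm{W}[1]$. A running time $f(k)L^{o(k)}$ would solve \textsc{Subset Sum} in time $2^{\varepsilon N}$, up to polynomial factors, for every $\varepsilon>0$.

\subsection{A second-order expansion}
Let $0<\theta\le1/4$. We use \emph{anchors}, which have revenue $\theta^{-3}$ and total utility $\theta^3$, and \emph{ordinary} products, which have revenues in $[1-\theta,1]$ and total utility at most $\theta$. The \emph{mass} of an anchor $g$ is $u_gr_g$, so the masses add up to $1$. Let $W_i$ be the total mass in the levels after level $i$.

\begin{lemma}\label{lem:expand}
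Suppose $W_1\le\theta$ and $1\le z\le1+\theta$. Let $S$ contain every anchor. Let $x_i$ and $\alpha_i$ be the sums of $u_g$ and of $u_gr_g$ over the ordinary products of $S\cap X_i$, and put $s=\sum_ix_i$. Then, with an absolute implied constant,
\[
 \Rev(S)=\frac1z+(z-1)s+E+O(\theta^3),\qquad
 E=\sum_i(\alpha_i-x_i-W_ix_i)-\sum_{h<i}x_hx_i .
\]
\end{lemma}

\begin{proof}
Put $s_i=x_1+\dots+x_i$. The denominator is $D=z+s+\theta^3=1+O(\theta)$, so level $i$ is reached with probability $1-s_{i-1}+O(\theta s_{i-1}+\theta^3)$. Since $\sum_iW_ix_i\le\theta^2$, the anchors contribute $1-\sum_iW_ix_i+O(\theta^3)$ to $D\,\Rev(S)$. The ordinary products contribute $\sum_i\alpha_i-\sum_ix_is_{i-1}+O(\theta^3)$. Thus $\Rev(S)=(1+s+E)/(z+s)+O(\theta^3)$. Finally,
\[
 \frac{1+s+E}{z+s}-\frac1z=\frac{(z-1)s+zE}{z(z+s)},
\]
and both $(z-1)s$ and $E$ are $O(\theta^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:levels}}

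\begin{proof}[Proof of Theorem~\ref{thm:levels}]
Let $Y_1,\dots,Y_k$ be finite sets of nonnegative integers, each containing $0$. Let $B\ge\sum_i\max Y_i$ be a positive integer, and let $t\in\{0,\dots,B\}$ be a target. Put
\begin{equation}\label{eq:scales}
 \theta=c_0/B^2,\qquad \tau=\theta/B,\qquad z=1+\tau t .
\end{equation}
Then $\theta^3=c_0\tau^2$. We fix a small rational constant $c_0$ so that each error $O(\theta^3)$ below is at most $\tau^2/10$.

Place one anchor of mass $1$ in level $1$. For consecutive elements $y<y'$ of $Y_i$, place in level $i$ a product of utility $\tau(y'-y)$ and revenue $1-\tau(y+y')/2$, and associate it with the interval $[y,y']$. Delete any empty level. An assortment without the anchor earns at most $\theta$ and is not optimal.

For an assortment $S$ with the anchor, let $I_i$ be the union of its intervals in level $i$, and let $y_i$ be the length of $I_i$. Then
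\[
 x_i=\tau y_i,\qquad \alpha_i-x_i=-\tau^2\int_{I_i}v\,dv=-\tau^2\bigl(y_i^2/2+\Delta_i\bigr).
\]
Here $\Delta_i=0$ if $I_i$ is an initial segment. Otherwise $\Delta_i\ge1$, because all endpoints are integers. Lemma~\ref{lem:expand} gives
\begin{equation}\label{eq:square}
 \Rev(S)=\frac1z+\frac{\tau^2}{2}\Bigl(t^2-\Bigl(\sum_iy_i-t\Bigr)^2\Bigr)-\tau^2\sum_i\Delta_i+O(\theta^3).
\end{equation}
Consequently, if $t\in Y_1+\dots+Y_k$, then every optimal assortment is a threshold assortment that contains the anchor and has $\sum_iy_i=t$.

(i) Choose $|Y_1|=n_1$ and $|Y_i|=n_i+1$ for $i\ge2$, in such a way that all sums $y_1+\dots+y_k$ are distinct. Multiples of successive powers of a large base will do. The products do not depend on $t$. As $t$ runs through the sums, each threshold assortment containing the anchor becomes the unique optimum. These are exactly the threshold assortments that meet $X_1$.

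(ii) Take a simple graph on $\{1,\dots,p\}$ and a clique size $\kappa\ge2$. Use numbers in base $2p+1$ with one digit for each ordered pair $(i,j)$ of distinct elements of $\{1,\dots,\kappa\}$. For each $i$, form a set with one number per vertex $v$, whose digits $(i,j)$, $j\ne i$, equal $v$. For each $i<j$, form a set with one number per ordered pair $(v,v')$ of adjacent vertices, whose digits $(i,j)$ and $(j,i)$ equal $p+1-v$ and $p+1-v'$. All other digits are zero. Add $0$ to every set, and let every digit of $t$ be $p+1$.

Each digit of a sum receives two contributions from $\{0,\dots,p\}$, so there are no carries. It equals $p+1$ exactly when both are nonzero and name the same vertex. Hence $t$ is attainable if and only if there is a clique of size $\kappa$. This is a parameterized reduction with $k\le\kappa+\binom\kappa2$.

For the second claim, split the $N$ numbers into $k$ groups of at most $\lceil N/k\rceil$ numbers, and let $Y_i$ be the set of subset sums of group $i$.

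(iii) Take a \textsc{Subset Sum} instance $a_1\ge\dots\ge a_N>0$ with target $t\le B=\sum_ia_i$. Use \eqref{eq:scales} and put $a_{N+1}=0$. Start with an anchor of mass $1-\tau a_1/2$. For $i=1,\dots,N$, append a product of utility $\tau a_i$ and revenue $1$, followed by an anchor of mass $\tau(a_i-a_{i+1})/2$. Omit anchors of mass zero, and give each product its own level.

The mass after the $i$th ordinary product is $\tau a_i/2$. If $S$ contains all anchors and ordinary products of total utility $\tau y$, then Lemma~\ref{lem:expand} applies with $E=-\tau^2y^2/2$. Adding the missing anchors to an arbitrary assortment multiplies each existing purchase probability by at least $(1-\theta^3)^2$. Therefore
\[
 \OPT=\frac1z+\frac{\tau^2}{2}\Bigl(t^2-\min_y(y-t)^2\Bigr)+O(\theta^3),
\]
where $y$ ranges over the subset sums. This value decides the instance.

Finally, suppose all revenues equal $r$. Then $\Rev(x)=r(1-\prod_i(1-x_i/D(x)))$ is symmetric in $x$. Take a maximizer over $\prod_i[0,U_i]$ with the fewest nonzero coordinates, say $j$. Moving these coordinates, in sorted order, to the $j$ levels with largest $U_i$ preserves feasibility and revenue. Theorem~\ref{thm:bst}, applied to these levels alone, gives a maximizer with $x_i\in\{0,U_i\}$. By minimality, all $j$ levels are offered in full. It suffices to try $j=0,\dots,k$.
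\end{proof}

\section{A Quadratic Lower Bound in the Number of Denominators}\label{sec:quadratic}
A \emph{branching program of size $P$} has $P$ steps and states $0,\dots,P-1$. Each step reads one specified Boolean variable and, for each of its two values, allows a set of transitions between states. An assignment \emph{satisfies} the program if some sequence of allowed transitions, one per step, leads from state $0$ to state $0$. Every Boolean formula can be converted in polynomial time into an equivalent program \citep{spira,bar}. Our main theorem is the counterpart of Proposition~\ref{prop:dp}.

\begin{theorem}[Optimality of the exponent]\label{thm:main}
Suppose that, for some $\gamma\in(0,1)$, the assortment problem with $k$ part of the input can be solved in time $T^{2-\gamma}L^{O(1)}$. Then satisfiability of a branching program or formula of size $P$ in $N$ variables can be decided in time $2^{(1-\gamma/4)N}(PN)^{O(1)}$.
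\end{theorem}

The proof passes through an intermediate problem.

\begin{definition}[Chain problem]
A \emph{chain problem} of length $\ell$ consists of nonempty finite sets $Y_i\subset\mathbb Q$ of \emph{options}, weights $w_i:Y_i\to\mathbb Q$ and coefficients $a_i,b_i\in\mathbb Q$, for \emph{positions} $i=1,\dots,\ell$. With $s_i=y_1+\dots+y_i$, the task is to maximize
\[
 Q(y)=\sum_{i=1}^\ell\bigl[w_i(y_i)+y_i(a_is_{i-1}+b_is_\ell)\bigr]\qquad\text{over }y\in\textstyle\prod_iY_i .
\]
Let $T_a$ be the number of distinct subset sums of $a_1,\dots,a_\ell$. Let $T_y$ be the number of distinct sums of at most one option from each position.
\end{definition}

Subsection~\ref{ss:embed} embeds every chain problem in the PALM. Subsection~\ref{ss:read} builds a chain that extracts a digit of the final sum. Subsection~\ref{ss:proof} uses it to simulate a branching program.

\subsection{From chain problems to assortments}\label{ss:embed}
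We begin with the Hessian of the revenue at a stationary point. Let $q_1,\dots,q_k>0$ satisfy $z=1-\sum_jq_j>0$, and let $m_1,\dots,m_k>0$ have sum $1$. Define
\begin{gather*}
 f_j=\frac{q_j}{1-q_j},\qquad c_j=\prod_{h<j}(1-q_h),\qquad \bar m_j=\sum_{h>j}m_h,\qquad V_j=\sum_{h\ge j}\frac{m_h}{c_h},\\
 \psi=\sum_{h=1}^kf_h\bar m_h,\qquad e_j=\sum_{h<j}f_h+(1+f_j)\bar m_j-\psi,
\end{gather*}
and the affine functions
\[
 \tilde A_j(x)=q_jV_{j+1}+\frac{m_j}{c_j}+p_j(x-q_j),\qquad p_j=V_{j+1}+\frac1{c_j}.
\]

\begin{lemma}\label{lem:hessian}
Let $F(x)$ be the function $\Rev(x)$ with each $A_j$ replaced by $\tilde A_j$. At $x=q$,
\[
 F=V_1,\qquad \nabla F=0,\qquad F_{jj}=2e_j,\qquad F_{hj}=e_h+e_j-1-f_h\quad(h<j),
\]
where subscripts on $F$ denote partial derivatives.
\end{lemma}

\begin{proof}
Use the numerators $\tilde A_j$ in $G$ and in \eqref{eq:rec}, and treat $D$ as an independent variable. At $(x,D)=(q,1)$, the solution of \eqref{eq:rec} is the sequence $V_j$ above. Differentiating \eqref{eq:rec} in $D$ at this point gives $c_j\partial_DV_j=-m_j+c_{j+1}\partial_DV_{j+1}$. Hence $c_{j+1}\partial_DV_{j+1}=-\bar m_j$ and $G_D=-1$. Differentiating twice gives
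\[
 c_j\partial_D^2V_j=2m_j-2f_j\bar m_j+c_{j+1}\partial_D^2V_{j+1},
\]
so $G_{DD}=2-2\psi$. At a general point,
\[
 G_j=\frac{p_j-V_{j+1}(x,D)}{D}\prod_{h<j}\Bigl(1-\frac{x_h}{D}\Bigr),
\]
and $V_{j+1}(x,D)$ does not involve $x_1,\dots,x_j$. At $(q,1)$ we therefore have
\[
 G_j=1,\quad G_{jj}=0,\quad G_{hj}=-1-f_h\ \ (h<j),\quad G_{jD}=-1+\sum_{h<j}f_h+(1+f_j)\bar m_j .
\]
The claims follow from $F_j=G_j+G_D$ and $F_{hj}=G_{hj}+G_{hD}+G_{jD}+G_{DD}$.
\end{proof}

The formula for $F_{jj}$ is a rearrangement of the identity in \citet[Lemma 3.4]{bst}, who use its positivity to exclude fractional optima. We use the same positivity differently. Canceling it makes the numerators strictly concave, which leaves room to perturb them by arbitrary weights.

\begin{proposition}[Embedding]\label{prop:embed}
From a chain problem of length $\ell$ one can compute, in polynomial time, a PALM instance with $k=2\ell+1$ levels and rational numbers $R_0$ and $\zeta>0$ such that
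\[
 T\le4kT_aT_y\qquad\text{and}\qquad\bigl|\OPT-R_0-\zeta\max Q\bigr|\le\zeta/10 .
\]
\end{proposition}

\begin{proof}
Let $\Gamma\ge1$ be an integer upper bound on all $|y|$, $|w_i(y)|$, $|a_i|$ and $|b_i|$, and on $1/|y-y'|$ for distinct $y,y'\in Y_i$. In this proof $O(\cdot)$ hides a fixed polynomial in $k$. Let $\xi=k^{-c}$ for a sufficiently large absolute integer $c$, so that every term $O(\xi)$ below is as small as required. Put
\[
 f=\frac{\xi}{1-\xi},\qquad \eta=\xi^3\Gamma^{-4},\qquad \tau=\eta^2,\qquad\zeta=\tau^2\eta .
\]
Level $2i$ will represent position $i$. The odd levels serve to adjust the Hessian.

\emph{Step 1: the stationary point.} Set $q_j=3\xi$ for odd $j$, and $q_{2i}=\xi+\eta(1-\xi)^2a_i$. Then $f_{2i}=f+\eta a_i+O(\eta^2\Gamma^2)$. Regarding $\psi$ as an unknown, set $\bar m_0=1$, $\bar m_k=0$ and
\[
 \bar m_{2i}=\frac{\frac{1+f}{2}+\eta(a_i+b_i)+\psi-\sum_{h<2i}f_h}{1+f_{2i}},\qquad \bar m_{2i-1}=\bar m_{2i}+f_{2i}\qquad(1\le i\le\ell).
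\]
The right side of the equation $\psi=\sum_hf_h\bar m_h$ is affine in $\psi$, with slope and intercept $O(\xi)$. The equation thus has a unique solution, which is rational and $O(\xi)$. It follows that $\bar m_j=\frac12+O(\xi)$ for $0<j<k$.

Let $m_j=\bar m_{j-1}-\bar m_j$. Then $m_1$ and $m_k$ are $\frac12+O(\xi)$, and $m_{2i}=f_{2i}=q_{2i}+\xi^2+O(\xi^3)$. For odd $j$ with $1<j<k$,
\[
 m_j=\bar m_{j-1}-\bar m_{j+1}-f_{j+1}=\frac{f+f_j}{1+f}-f+O(\xi^3)=3\xi+5\xi^2+O(\xi^3).
\]
So all $m_j$ are positive, and for both parities
\begin{equation}\label{eq:surplus}
 m_j-q_j-q_j^2/2=\xi^2/2+O(\xi^3)\qquad(1<j<k).
\end{equation}
By construction $e_{2i}=\frac{1+f}2+\eta(a_i+b_i)$. Lemma~\ref{lem:hessian} now gives
\begin{equation}\label{eq:offdiag}
 F_{2h,2i}=\eta(a_i+b_h+b_i)+O(\eta^2\Gamma^2)\qquad(h<i).
\end{equation}
Note that $a_i+b_h+b_i$ is the coefficient of $y_hy_i$ in $Q$. Also $e_j=\frac12+O(\xi)$ for $1<j<k$, so on these coordinates the Hessian equals the identity matrix plus $O(\xi)$.

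\emph{Step 2: the products.} Take $z=1-\sum_jq_j$. An odd level $j$ has one product, with utility $q_j$ and revenue $\tilde A_j(q_j)/q_j$. For level $j=2i$, let $A_j$ be the piecewise linear function through the origin and the points
\begin{equation}\label{eq:points}
 A_j(q_j+\tau y)=\tilde A_j(q_j+\tau y)+\frac{\tau^2}{c_j}\bigl(\eta w_i(y)+\eta b_iy^2-e_jy^2\bigr),\qquad y\in Y_i .
\end{equation}
The abscissas are positive because $\tau\Gamma\le\xi^6$. On $Y_i$, the last bracket has first divided differences $O(\Gamma)$ and second divided differences $-e_j+O(\eta\Gamma^3)<0$. Hence the slopes between these points are $p_j+O(\tau\Gamma)>0$ and strictly decrease. The slope from the origin is
\[
 \tilde A_j(q_j)/q_j+O(\tau\Gamma/\xi)=p_j+f_j/c_j+O(\xi^5),
\]
which is larger still. So $A_j$ is the numerator of a level with one product per linear piece, and $\cB_j=\{0\}\cup(q_j+\tau Y_i)$.

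All these numbers can be computed in polynomial time. Each element of $\cB_1+\dots+\cB_k$ is the sum of a multiple of $\xi$ in $[0,3k\xi]$, a subset sum of the $a_i$ times $\eta(1-\xi)^2$, and a sum of options times $\tau$. This proves the bound on $T$.

\emph{Step 3: the optimal value.} By Theorem~\ref{thm:bst} we may restrict attention to $x\in\prod_j\cB_j$. Put $\Delta=x-q$ and $\rho_j=A_j(x_j)-\tilde A_j(x_j)$. On $[0,4\xi]^k$ the denominator is at least $\frac12$, the factors $1-x_h/D$ lie in $[0,1]$, and the functions $\tilde A_j$ have bounded values and slopes. So all derivatives of order at most three of $F$, and of the coefficients of the numerators, are $O(1)$. In the maximum norm, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
 \Rev(x)=V_1+\tfrac12\Delta^{\!\top}\nabla^2F(q)\Delta+\sum_jc_j\rho_j+O\bigl(\|\Delta\|^3+\|\Delta\|\,\|\rho\|\bigr).
\end{equation}

First suppose that no coordinate of $x$ is zero. Then $\Delta_{2i}=\tau y_i$ for some $y\in\prod_iY_i$, and $\Delta_j=\rho_j=0$ for odd $j$. The terms $-e_jy^2$ in \eqref{eq:points} cancel the diagonal of the Hessian. With \eqref{eq:offdiag} we obtain
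\begin{equation}\label{eq:value}
 \Rev(x)=V_1+\zeta Q(y)+O(\tau^2\eta^2\Gamma^4+\tau^3\Gamma^3)=V_1+\zeta\bigl(Q(y)+O(\xi^3)\bigr).
\end{equation}
In particular $\Rev(x)=V_1+O(\xi^3)$, where $V_1\ge1$.

If $x_1=0$ or $x_k=0$, the numerators add up to at most $\frac12+O(\xi)$, so $\Rev(x)\le\frac12+O(\xi)$. In the remaining case, $x_j=0$ exactly on a nonempty set $J\subseteq\{2,\dots,k-1\}$. For $j\in J$ we have $\Delta_j=-q_j$ and $c_j\rho_j=q_j-m_j=O(\xi^2)$. For other $j$, both quantities are $O(\xi^3)$. Then \eqref{eq:taylor} and \eqref{eq:surplus} give
\[
 \Rev(x)=V_1+\sum_{j\in J}\bigl(q_j^2/2+q_j-m_j\bigr)+O(\xi^3)\le V_1-\xi^2/2+O(\xi^3).
\]
Thus an optimal $x$ has no zero coordinate, and \eqref{eq:value} proves the proposition with $R_0=V_1$.
\end{proof}

\subsection{Reading a digit of the final sum}\label{ss:read}
The final sum of our chain will be a number $\delta$ with $\kappa$ digits, each in $\{0,\dots,H-1\}$. Copying all of them into the running sum would multiply $T_y$ by $H^\kappa$. The next lemma extracts any one digit with options of size proportional to $H$. The optimal value is zero for all digits and all admissible starting sums, so the extraction favors no assignment over another.

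\begin{lemma}[Reader]\label{lem:reader}
For every $\kappa\ge1$ there is a constant $K$ with the following property. Let $\ell=2^{\kappa+1}-1$, let $j\in\{1,\dots,\kappa\}$, and let $H,\beta,Z,M$ be integers with $2\le H\le Z$, $1\le\beta\le Z$ and $M\ge Z^K$. There are explicit sets $Y_1,\dots,Y_\ell$, each of $H$ integers of absolute value at most $(\beta+\ell)H$, and data $w_i,a_i,b_i$ whose values have $O_\kappa(\log M)$ bits, such that the following holds. For every real $s_0$ with $|s_0|\le Z$ and every
\[
 \delta=\sum_{h=1}^\kappa d_hM^{-h},\qquad d_h\in\{0,\dots,H-1\},
\]
the function
\[
 \Phi(y)=-\delta^2+\sum_{i=1}^\ell\Bigl[w_i(y_i)+y_i\bigl(a_i(s_0+y_1+\dots+y_{i-1})+b_i\delta\bigr)\Bigr]
\]
vanishes at one vector $y\in\prod_iY_i$, whose entries add up to $\beta d_j$, and is at most $-M^{-2\kappa-1}$ at every other vector.
\end{lemma}

\begin{proof}
Exponents written $O(1)$ depend only on $\kappa$. Give position $i$ the \emph{type} $\tp(i)=\min\{\nu+1,\kappa\}$, where $2^\nu$ is the largest power of two dividing $i$. A position of type $h$ will hold a copy of $d_h$. Let $\ell_h\ge3$ be the number of such positions.

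Choose nonzero integers $\chi_i$ with $|\chi_i|\le\beta+\ell$ whose sum over type $j$ is $\beta$ and whose sum over any other type is $0$. For instance, take $\chi_i=-1$ at all but one position of each type. Let $Y_i=\{\chi_iv:v=0,\dots,H-1\}$ and write $y_i=\chi_iv_i$. For $i\ne i'$, the coefficient of $v_iv_{i'}$ in $\Phi$ is $J_{ii'}=a_{\max(i,i')}\chi_i\chi_{i'}$. We claim that the $a_i$ can be chosen so that
\begin{align}
 \sum_{i':\,\tp(i')=h}J_{ii'}&=-\frac{2M^{-\tp(i)-h}}{\ell_{\tp(i)}}&&\text{whenever }\tp(i)>h,\label{eq:field}\\
 \sum_{i':\,\tp(i')=h}a_{i'}\chi_{i'}&=0&&\text{for every }h,\label{eq:shift}\\
 |a_i|&\le Z^{O(1)}M^{-2\tp(i)-1}&&\text{for every }i.\label{eq:small}
\end{align}

Set $a_i=0$ on type $\kappa$, and treat $h=\kappa-1,\dots,1$ in turn. The positions of type greater than $h$ are the multiples of $2^h$. For such a position $i$, equation \eqref{eq:field} says that
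\[
 \sum_{i'>i,\ \tp(i')=h}a_{i'}\chi_{i'}=-\frac{2M^{-\tp(i)-h}}{\ell_{\tp(i)}\chi_i}-a_i\sum_{i'<i,\ \tp(i')=h}\chi_{i'} .
\]
The right side is already known, and has absolute value at most $Z^{O(1)}M^{-2h-1}$. Equation \eqref{eq:shift} prescribes the same tail sum for $i=0$. Exactly one position of type $h$ lies between any two consecutive multiples of $2^h$ in $[0,2^{\kappa+1}]$. Differences of consecutive tail sums therefore determine the coefficients of type $h$, and these satisfy \eqref{eq:small}. This proves the claim.

For $i$ of type $h$, put
\[
 b_i=\frac{2M^{-h}}{\ell_h\chi_i},\qquad w_i(\chi_iv)=-\Bigl(\frac{M^{-2h}}{\ell_h}+\frac12\sum_{i'\ne i,\ \tp(i')=h}J_{ii'}\Bigr)v^2 .
\]
Then
\begin{equation}\label{eq:phi}
\begin{split}
 \Phi={}&-\delta^2+\sum_i\frac{2\delta M^{-\tp(i)}v_i-M^{-2\tp(i)}v_i^2}{\ell_{\tp(i)}}+\sum_{\tp(i')<\tp(i)}J_{ii'}v_iv_{i'}\\
 &-\frac12\sum_{i<i',\ \tp(i)=\tp(i')}J_{ii'}(v_i-v_{i'})^2+s_0\sum_ia_i\chi_iv_i .
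\end{split}
\end{equation}
Call position $i$ \emph{correct} if $v_i=d_{\tp(i)}$. If all positions are correct, then $\sum_iy_i=\beta d_j$. The second line of \eqref{eq:phi} vanishes by \eqref{eq:shift}, and \eqref{eq:field} gives
\[
 \Phi=-\delta^2+2\delta^2-\sum_hM^{-2h}d_h^2-2\sum_{h'<h}M^{-h-h'}d_hd_{h'}=0 .
\]

Otherwise, let $h$ be the smallest type with an incorrect position. Fix the positions of smaller type at their correct values, and view $\Phi$ as a function of the others. Put $\delta'=\sum_{h'<h}d_{h'}M^{-h'}$. By \eqref{eq:field}, the interaction of a free position with the fixed ones amounts to replacing $\delta$ by $\delta-\delta'$ in its term of the first sum in \eqref{eq:phi}. Moreover $|\delta-\delta'-d_hM^{-h}|\le2HM^{-h-1}$. By \eqref{eq:small}, the interactions of the free positions with each other and with $s_0$ have absolute value at most $Z^{O(1)}M^{-2h-1}$. Completing squares yields
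\[
 \Bigl|\Phi-C+\frac{M^{-2h}}{\ell_h}\sum_{\tp(i)=h}(v_i-d_h)^2\Bigr|\le Z^{O(1)}M^{-2h-1},
\]
where $C$ does not depend on the free positions. Comparing with the correct vector, at which $\Phi=0$, we obtain $\Phi\le-M^{-2h}/\ell+Z^{O(1)}M^{-2h-1}$. For large $K$ this is at most $-M^{-2h-1}\le-M^{-2\kappa-1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{ss:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to treat branching programs. Let $\kappa$ be a constant, to be chosen at the end. After padding, split the variables into $\kappa$ \emph{left} and $\kappa$ \emph{right} blocks of $\lceil N/(2\kappa)\rceil$ variables each. Identify the assignments of a block with $\{0,\dots,H-1\}$, where $H=2^{\lceil N/(2\kappa)\rceil}$. By adding idle steps and unused states, we may assume that every block is read. Let $\nu_j\ge1$ be the number of steps that read left block $j$. Put $Z=C_1P^3H$ and $M=Z^{C_2}$, where $C_1$ and then $C_2$ are sufficiently large integers depending on $\kappa$.

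\emph{The positions.} For $t=1,\dots,P$, suppose that step $t$ reads a variable in the $j$th left or right block. Append the following.
\begin{enumerate}
\item[(a)] If it is a right block, the positions of the reader of Lemma~\ref{lem:reader} for this $j$, with $\beta=P$.
\item[(b)] A position $i_t$ with one option for each block value $\alpha_t$ and each transition $(\sigma_t,\sigma_t')$ that the step allows under this value. The option is
\[
 \sigma'_t-PH\sigma_t-P\alpha_t\ \ \text{for a right block},\qquad \sigma'_t-PH\sigma_t+\alpha_tM^{-j}\ \ \text{for a left block}.
\]
\item[(c)] A position with options $(PH-1)\sigma''_t$, where $\sigma''_t\in\{0,\dots,P-1\}$.
\end{enumerate}
Next append, for each $j$, a position with options $-\nu_j\lambda_jM^{-j}$, where $\lambda_j\in\{0,\dots,H-1\}$. Let $\ell'$ be the last position so far. Finally append, for each $j$, a position with options $d_jM^{-j}$, where $d_j\in\{0,\dots,H-1\}$. Let $\ell$ be the total length. At every position, the option determines its labels.

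Each option is displayed as an integer plus integer multiples of $M^{-1},\dots,M^{-\kappa}$. We call the first integer its \emph{coarse part}, and write $s_i^\circ$ for the sum of the coarse parts of $y_1,\dots,y_i$. In any sum of at most one option per position, the coarse part has absolute value at most $Z-1$, and the coefficient of each $M^{-j}$ has absolute value at most $2PH$. Hence
\begin{equation}\label{eq:ranges}
 |s_i-s_i^\circ|\le4PH/M,\qquad |s_i|\le Z,\qquad T_y=O_\kappa(H^{\kappa+1}P^{\kappa+3}).
\end{equation}

\emph{The objective.} Let
\begin{equation}\label{eq:Q}
 Q=M^{2\kappa+1}\sum_{\text{readers}}\Phi\;-\sum_{t=1}^P(s_{i_t}-\sigma_t'')^2+\sum_{j=1}^\kappa\Bigl(\nu_j\lambda_j^2-\sum_{t\in\mathcal L_j}\alpha_t^2\Bigr)-\Lambda s_{\ell'}^2,
\end{equation}
where $\mathcal L_j$ is the set of steps that read left block $j$. In each $\Phi$ we substitute $s_\ell$ for $\delta$, and the running sum just before the reader for $s_0$. All options are multiples of $M^{-\kappa}$. We can therefore take $\Lambda=M^{O_\kappa(1)}$ so large that $Q\le-1$ whenever $s_{\ell'}\ne0$.

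This is a chain objective, because
\[
 s_\ell^2=\sum_iy_is_\ell,\qquad s_h^2=\sum_{i\le h}y_i(2s_{i-1}+y_i),\qquad s_{i_t}\sigma_t''=\frac{y_{i_t+1}s_{i_t}}{PH-1}.
\]
Only $\kappa$ different readers occur. So every $a_i$ is an integer combination, with coefficients $O(P)$, of $O_\kappa(1)$ fixed numbers: $1$, $\Lambda$, $1/(PH-1)$ and the scaled reader coefficients. Since $\ell=O_\kappa(P)$, it follows that $T_a\le P^{O_\kappa(1)}$.

\emph{Correctness.} Suppose $s_{\ell'}=0$. Then $s_\ell=\sum_jd_jM^{-j}$, so Lemma~\ref{lem:reader} applies to every reader. The coefficients of $M^{-1},\dots,M^{-\kappa}$ in $s_{\ell'}$ are smaller than $M$ in absolute value. Hence they all vanish, and so does $s^\circ_{\ell'}$. In particular $\sum_{t\in\mathcal L_j}\alpha_t=\nu_j\lambda_j$, and therefore
\[
 \nu_j\lambda_j^2-\sum_{t\in\mathcal L_j}\alpha_t^2=-\sum_{t\in\mathcal L_j}(\alpha_t-\lambda_j)^2 .
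\]
Let $Q^\circ$ be obtained by replacing $s_{i_t}$ with $s^\circ_{i_t}$ in the second sum of \eqref{eq:Q}. By \eqref{eq:ranges} and the choice of $M$, we have $|Q-Q^\circ|\le1/10$. Now $Q^\circ$ is a sum of terms each of which is either $0$ or at most $-1$.

Suppose they are all $0$. Then a reader for block $j$ adds $Pd_j$ to the running sum, $\alpha_t=\lambda_j$ for $t\in\mathcal L_j$, and $s^\circ_{i_t}=\sigma_t''$ for all $t$. By (c), the coarse running sum before step $t$ is $PH\sigma''_{t-1}$, where $\sigma_0''=0$. If step $t$ reads right block $j$, this gives
\[
 \sigma_t''=\sigma_t'+P(d_j-\alpha_t)+PH(\sigma''_{t-1}-\sigma_t).
\]
Reducing modulo $P$ and then modulo $PH$ shows that $\sigma_t''=\sigma'_t$, $\alpha_t=d_j$ and $\sigma_t=\sigma''_{t-1}$. For a left block the middle term is absent, and the same conclusions hold for the states. Also $\sigma''_P=0$, because $s^\circ_{\ell'}=0$. The chosen transitions thus lead from state $0$ to state $0$ and are allowed under the assignment $(\lambda,d)$.

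Conversely, a satisfying assignment and an accepting sequence of transitions give a vector with $s_{\ell'}=0$ and $Q^\circ=0$. So $\max Q\ge-1/10$ if the program is satisfiable, and $\max Q\le-9/10$ otherwise. By Proposition~\ref{prop:embed}, solving one PALM instance distinguishes the two cases.

\emph{Running time.} The instance has $T\le H^{\kappa+1}P^{O_\kappa(1)}$. The chain problem has $O_\kappa(HP^3)$ options, and its numbers have $O_\kappa(\log(PH))$ bits. The degree of the polynomial in Proposition~\ref{prop:embed} does not depend on $\kappa$. Building and solving the instance therefore takes time
\[
 H^{(\kappa+1)(2-\gamma)+C}(PN)^{O_\kappa(1)},
\]
where $C$ depends on the assumed algorithm but not on $\kappa$. Choose $\kappa\ge2(C+2)/\gamma$. The exponent of $H$ is then at most $(2-\gamma/2)\kappa$. Since $H\le2^{1+N/(2\kappa)}$, the total time is $2^{(1-\gamma/4)N}(PN)^{O(1)}$.
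\end{proof}

\section{Concluding remarks and future research}\label{sec:conclusion}
The theorem of \citet{bst} reduces the assortment problem under the PALM to a choice of $k$ thresholds. We showed that this remaining choice is easy to approximate but hard to make exactly. The exponent of the running time must grow with $k$ unless $\mathrm{FPT}=\mathrm{W}[1]$. The dependence on the number of denominators must be essentially quadratic unless satisfiability of branching programs admits an exponential speedup. The second factor of $T$ comes from the feature that sets the PALM apart from other sequential logit models, namely that all levels share one denominator.

Two quantitative questions remain open. First, Theorem~\ref{thm:levels}(i) shows that the list of candidates has the optimal order $n^k$, but an algorithm that knows $z$ need not inspect the whole list. We have not determined the best exponent for fixed $k$. Second, the instances of Theorem~\ref{thm:main} have few distinct utility totals, but these totals lie on widely separated scales. The theorem therefore gives no quadratic lower bound in terms of $\sum_gu_g$ for integer utilities. It would be interesting to know whether Proposition~\ref{prop:dp} can be improved in that parameter.

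\begin{thebibliography}{99}

\bibitem[Abboud et~al.(2014)]{alw}
A.~Abboud, K.~Lewi, and R.~Williams. Losing weight by gaining edges. In \emph{Proceedings of ESA}, 2014.

\bibitem[Abboud et~al.(2016)]{ahvw}
A.~Abboud, T.~D. Hansen, V.~Vassilevska Williams, and R.~Williams. Simulating branching programs with edit distance and friends, or: a polylog shaved is a lower bound made. In \emph{Proceedings of STOC}, 2016.

\bibitem[Abboud et~al.(2022)]{abhs}
A.~Abboud, K.~Bringmann, D.~Hermelin, and D.~Shabtay. SETH-based lower bounds for Subset Sum and bicriteria path. \emph{ACM Transactions on Algorithms}, 18(1), 2022.

\bibitem[Alman and Vassilevska Williams(2026)]{avw}
J.~Alman and V.~Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

\bibitem[Barrington(1989)]{bar}
D.~A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in $\mathrm{NC}^1$. \emph{Journal of Computer and System Sciences}, 38(1), 1989.

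\bibitem[Berbeglia and Joret(2020)]{bj}
G.~Berbeglia and G.~Joret. Assortment optimisation under a general discrete choice model: a tight analysis of revenue-ordered assortments. \emph{Algorithmica}, 82, 2020.

\bibitem[Berbeglia et~al.(2026)]{bst}
G.~Berbeglia, M.~Suzuki, and M.~K. Tam. Assortment optimization under the perception-adjusted Luce model. arXiv:2610.30904, 2026.

\bibitem[Carstensen(1983)]{car}
P.~J. Carstensen. \emph{The complexity of some problems in parametric linear and combinatorial programming}. PhD thesis, University of Michigan, 1983.

\bibitem[Chan et~al.(2026)]{cimy}
T.~M. Chan, R.~Itakura, Z.~Ma, and Y.~Yu. 3SUM made simpler (without matrix multiplication), $k$-SUM hypothesis refuted for odd $k$, and real 3SUM/APSP derandomized. arXiv:2610.42012, 2026.

\bibitem[D\'esir et~al.(2022)]{dgz}
A.~D\'esir, V.~Goyal, and J.~Zhang. Capacitated assortment optimization: hardness and approximation. \emph{Operations Research}, 70(2), 2022.

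\bibitem[Downey and Fellows(1995)]{df}
R.~G. Downey and M.~R. Fellows. Fixed-parameter tractability and completeness II: on completeness for W[1]. \emph{Theoretical Computer Science}, 141, 1995.

\bibitem[Echenique et~al.(2018)]{est}
F.~Echenique, K.~Saito, and G.~Tserenjigmid. The perception-adjusted Luce model. \emph{Mathematical Social Sciences}, 93, 2018.

\bibitem[Flores et~al.(2019)]{fbv}
A.~Flores, G.~Berbeglia, and P.~Van Hentenryck. Assortment optimization under the sequential multinomial logit model. \emph{European Journal of Operational Research}, 273(3), 2019.

\bibitem[Gajjar and Radhakrishnan(2019)]{gr}
K.~Gajjar and J.~Radhakrishnan. Parametric shortest paths in planar graphs. In \emph{Proceedings of FOCS}, 2019.

\bibitem[Liu et~al.(2020)]{lmt}
N.~Liu, Y.~Ma, and H.~Topaloglu. Assortment optimization under the multinomial logit model with sequential offerings. \emph{INFORMS Journal on Computing}, 32(3), 2020.

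\bibitem[MIT Hardness Group et~al.(2026)]{mit}
MIT Hardness Group, J.~Brunner, E.~D. Demaine, F.~Frei, T.~Gomez, M.~Hecher, J.~Li, and J.~Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

\bibitem[Mulmuley and Shah(2001)]{ms}
K.~Mulmuley and P.~Shah. A lower bound for the shortest path problem. \emph{Journal of Computer and System Sciences}, 63(2), 2001.

\bibitem[Rusmevichientong et~al.(2014)]{rstt}
P.~Rusmevichientong, D.~Shmoys, C.~Tong, and H.~Topaloglu. Assortment optimization under the multinomial logit model with random choice parameters. \emph{Production and Operations Management}, 23(11), 2014.

\bibitem[Spira(1971)]{spira}
P.~M. Spira. On time-hardware complexity tradeoffs for Boolean functions. In \emph{Proceedings of the Fourth Hawaii International Conference on System Sciences}, 1971.

\bibitem[Talluri and van Ryzin(2004)]{tvr}
K.~Talluri and G.~van Ryzin. Revenue management under a general discrete choice model of consumer behavior. \emph{Management Science}, 50(1), 2004.

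\end{thebibliography}
\end{document}
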